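\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}

\title{\bf Closing the gap in infinite-time region of attraction estimation for randomly perturbed polynomial control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infinite-time region of attraction of an open target set for input-affine polynomial systems with $n\ge2$ states, box input constraints and a bounded state constraint set given by one polynomial inequality. Two semidefinite programs of order $k$ return an outer approximation, an admissible rational controller, and a bound on the volume of the part of the outer approximation that the controller fails to capture. The bound is always valid. We prove that, for Lebesgue almost all data, it tends to zero like a negative power of $k$, with an exponent depending only on $n$. The data consist of a common constant added to the constraint and target polynomials and of the dynamics, which range over all polynomials of degree at most $d$, where $d\ge2n$. Either the input matrix is any fixed nonzero constant matrix, or there are at least two inputs and it varies as well. A local version covers single-input systems with a state-dependent input field. An example shows that exceptional data exist.
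\end{abstract}

\section{Introduction}
The infinite-time region of attraction (ROA) consists of the states from which some admissible input reaches a target, after an arbitrarily long time, without violating the state constraints. Korda, Henrion and Jones~\cite{khj} proposed to enclose it between two sets obtained by semidefinite programming (SDP), the inner one generated by a controller. The gap between the two then tells the user how much any other controller could gain.

The gap is not shown to close in~\cite{khj}. Convergence of the inner approximations to the ROA is left open. The outer approximations retain the states that can stay feasible forever without reaching the target, and these can have positive volume for an open set of systems. There is also a fundamental obstacle. Polynomial vector fields on compact sets can simulate Turing machines~\cite{cmp}, so unbounded-time reachability of an open set is undecidable. It is therefore natural to ask whether the difficult instances are common.

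We show that, for systems with inputs, they form a null set in large families. Let $n\ge 2$ be the state dimension and let the dynamics range over the polynomials of degree at most $d$, with $d\ge2n$. Suppose that the input matrix is a fixed nonzero constant, or that it has at least two columns and varies too. Let a constant added to the constraint and target polynomials also vary. Then, for almost all data, two SDPs of order $k$ certify a gap that decays as a power of $k$ (Theorem~\ref{thm:main}). In particular, this holds with probability one after an arbitrarily small absolutely continuous perturbation within the family.

The result compares with earlier work as follows:
\begin{itemize}
\item Convergent outer hierarchies are known for the finite-time ROA~\cite{hk,mvtt} and for the maximum controlled invariant set~\cite{mci}. Rates are known for optimal control with a fixed discount factor~\cite{rates,stl}. Here the horizon is unbounded and the quantity approximated is not discounted.
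\item Reachability is decidable for systems that are robust to infinitesimal disturbances~\cite{ab,bgh}. We do not assume robustness. We prove it almost everywhere in the above families, in volume and with an explicit modulus.
\item Colonius and Kliemann~\cite{ck} identify controllability by chains with true controllability for all but countably many input ranges, under an inner-pair condition. We need no such condition, and Section~\ref{sec:ex} shows that varying the input range is then not enough.
\item Convex synthesis with densities is due to Rantzer~\cite{rantzer}; see also~\cite{ppr}. It is asymptotically optimal for discounted problems if near-optimal regular feedbacks exist~\cite{dens}. Here the densities are constructed, with polynomial bounds on their derivatives.
\end{itemize}

The proof compares two systems. A small disturbance makes the problem one of polynomial size. Fast oscillations of the input can reproduce this disturbance, provided that the data are shifted slightly. Hence the \emph{upper} bound for one system exceeds the \emph{lower} bound for a neighbouring system by at most a small error. The shift almost preserves the Lebesgue measure on the data, so the two bounds almost agree on average.

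The oscillations are those behind the Goh and generalized Legendre conditions~\cite[Chapter~20]{as}. Our genericity statement is a fixed-degree counterpart of results on smooth systems in~\cite{bk,cjt}. Both ingredients are proved here in the form needed.

Section~\ref{sec:prob} sets up the problem. Sections~\ref{sec:outer} and~\ref{sec:inner} give the two SDPs, and Section~\ref{sec:conv} states the convergence results. These are proved in Sections~\ref{sec:absorb} and~\ref{sec:sos} and in the Appendix. Section~\ref{sec:ex} contains examples.

\subsection{Notation}
The closed Euclidean ball with centre $x$ and radius $r$ is $B(x,r)$, and $\B=B(0,1)\subset\R^n$. The indicator function of $A$ is $\mathbb{I}_A$. The Lie bracket is $[F,H]=DH\,F-DF\,H$. For polynomials $g_1,g_2$, we denote by $Q_k(g_1,g_2)$ the set of polynomials
\[
s_0+s_1g_1+s_2g_2+s_3(1-|x|^2),
\]
where the $s_i$ are sums of squares and each term has degree at most $2k$. We abbreviate $Q_k(g)=Q_k(g,0)$ and $Q_k=Q_k(0,0)$. The letter $C$ denotes a constant that may change from line to line.

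\section{Problem description}\label{sec:prob}
Let $n\ge2$ and $m\ge1$. The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad u\in U:=[-1,1]^m,
\end{equation}
where $f$ and the columns $G_1,\dots,G_m$ of $G$ are polynomial vector fields on $\R^n$. Other boxes reduce to $U$ by an affine change of the input. Polynomials $g_X,g_T$ define the constraint and target sets
\[
X=\{x\in\B: g_X(x)>0\},\qquad X_T=\{x\in X: g_T(x)>0\}.
\]
The following is assumed throughout. It holds after rescaling whenever $\{g_X\ge0\}$ is compact.
\begin{assumption}\label{as:X}
$g_X(x)<0$ for $1/2\le|x|\le1$.
\end{assumption}
We fix a common Lipschitz constant $L\ge1$ on $\B$ for $g_X$, $g_T$ and all the fields $f+Gu$, $u\in U$.

A \emph{$\delta$-trajectory} is an absolutely continuous curve satisfying $|\dot x-f(x)-G(x)u|\le\delta$ almost everywhere, for some measurable $u(\cdot)$ with values in $U$. A \emph{trajectory} is a $0$-trajectory. Let $X_0[T]$ be the set of initial states of trajectories $x:[0,\tau]\to X$ with $0\le\tau\le T$ and $x(\tau)\in X_T$. The ROA is
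\[
X_0=\bigcup_{T\ge0}X_0[T].
\]
We also use the \emph{disturbed ROA} $X_0^\delta\supset X_0$. It consists of the initial states of $\delta$-trajectories, of any finite duration, that stay in $\{|x|<1/2,\ g_X>-\delta\}$ and end in $\{g_T>-\delta\}$.

Keeping the input and the disturbance fixed shows that membership in each of these sets is an open condition jointly in the initial state and the coefficients. Their volumes are therefore Borel functions of the coefficients.

\section{Outer approximations}\label{sec:outer}
No bound on the time needed to reach the target is available in advance. With a disturbance there is one, because near-loops can be cut out. For $0<\delta\le1$ put
\[
T_\delta=1+(5L/\delta)^n .
\]
\begin{lemma}\label{lem:short}
For every $\epsilon$-trajectory $x:[0,\tau]\to\frac12\B$, $\epsilon\ge0$, there is an $(\epsilon+\delta)$-trajectory with the same endpoints and duration at most $T_\delta$ that stays within distance $\delta/(2L)$ of $x([0,\tau])$.
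\end{lemma}
\begin{proof}
Partition $\frac12\B$ into at most $(5L/\delta)^n$ cells of diameter at most $\delta/(2L)$. Set $j_0=0$. While $j_l<\lfloor\tau\rfloor$, let $j_{l+1}$ be the largest integer $j\le\tau$ such that $x(j)$ is in the cell of $x(j_l+1)$. The points $x(j_1),x(j_2),\dots$ lie in distinct cells, so there are at most $(5L/\delta)^n$ steps. The curve
\[
t\mapsto x(j_l+t)+t\,\big(x(j_{l+1})-x(j_l+1)\big),\qquad t\in[0,1],
\]
joins $x(j_l)$ to $x(j_{l+1})$. With the input $u(j_l+t)$, its defect is at most $\epsilon+(1+L)\delta/(2L)\le\epsilon+\delta$. Concatenate these curves and append $x|_{[\lfloor\tau\rfloor,\tau]}$.
\end{proof}

We now modify the dual program of~\cite{khj}. The disturbance is treated as $n$ further inputs, and the discount factor is tied to $T_\delta$. Let $\tilde G_1,\dots,\tilde G_{m+n}$ be the columns of $(G,\ \delta I)$ and let $\beta=\delta/T_\delta$. The SDP, in the polynomials $v$ and $p_i$, is
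\begin{equation}\label{sdp:out}
\begin{array}{rll}
\Vu_{k,\delta}=\inf & \int_\B v\,dx\\[1mm]
\text{s.t.} & \beta v-\nabla v\cdot f-\sum_{i}p_i\in Q_k(g_X+\delta),\\
& p_i\pm\nabla v\cdot\tilde G_i\in Q_k, & i=1,\dots,m+n,\\
& v-1-2\delta\in Q_k(g_X,g_T),\\
& v\in Q_k.
\end{array}
\end{equation}
The outer approximation is $X_0^{\mathcal O}=\{x\in X:v(x)\ge1\}$.

\begin{lemma}\label{lem:outer}
Every feasible point of~\eqref{sdp:out} satisfies $X_0\subset X_0^{\mathcal O}$ and $\vol X_0^{\mathcal O}\le\int_\B v\,dx$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:short}, any $x_0\in X_0$ is joined to $X_T$, in time at most $T_\delta$, by a $\delta$-trajectory in $\B\cap\{g_X\ge-\delta\}$. Along it, $\frac{d}{dt}v\le\nabla v\cdot f+\sum_ip_i\le\beta v$. Hence $v(x_0)\ge e^{-\delta}(1+2\delta)\ge1$. The volume bound holds because $v\ge0$ on $\B$.
\end{proof}

\section{Controller design and inner approximations}\label{sec:inner}
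Following~\cite{rantzer,ppr,dens}, we optimize over a density and its product with the input. The SDP, in the polynomials $w$, $\rho$ and $\sigma=(\sigma_1,\dots,\sigma_m)$, is
\begin{equation}\label{sdp:in}
\begin{array}{rll}
\Vl_k=\sup & \int_\B w\,dx\\[1mm]
\text{s.t.} & \dv\big(g_X(\rho f+G\sigma)\big)-w\in Q_k(-g_T),\\
& \rho-1/k\in Q_k,\quad \rho\pm\sigma_i\in Q_k, & i=1,\dots,m,\\
& 1-w\in Q_k,\quad -w\in Q_k(-g_X).
\end{array}
\end{equation}
The controller $u=\sigma/\rho$ is smooth on $\B$ and takes values in $U$. Our inner approximation is its closed-loop ROA $X_0^{\rm cl}\subset X_0$, the open set of states that it steers to $X_T$ within $X$.

\begin{lemma}\label{lem:inner}
Every feasible point of~\eqref{sdp:in} satisfies $\int_\B w\,dx\le\vol X_0^{\rm cl}$.
\end{lemma}
\begin{proof}
The field $H=g_X(\rho f+G\sigma)$ vanishes on $\partial X$, so it has a complete flow $\varphi_t$ on $X$. It is a positive multiple of the closed-loop field on $X$ and has the same oriented orbits there. Thus $Z=X\setminus X_0^{\rm cl}$ satisfies $\varphi_t(Z)\subset Z$ for $t\ge0$, which gives $\int_Z\det D\varphi_t\,dx\le\vol Z$. Differentiating at $t=0$ yields $\int_Z\dv H\,dx\le0$. Since $g_T\le0$ on $Z$, we get $\int_Zw\,dx\le0$. Finally, $w\le1$ on $X_0^{\rm cl}$ and $w\le0$ on $\B\setminus X$.
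\end{proof}

Consequently, for all data and all feasible points of the two programs,
\begin{equation}\label{eq:cert}
X_0^{\rm cl}\subset X_0\subset X_0^{\mathcal O},\qquad
\vol\big(X_0^{\mathcal O}\setminus X_0^{\rm cl}\big)\le\int_\B(v-w)\,dx .
\end{equation}

\section{Convergence}\label{sec:conv}
Fix arbitrary polynomials $g_X^0,g_T^0$ and let
\[
g_X=g_X^0+a,\qquad g_T=g_T^0+a .
\]
The offset $a$ ranges over the open interval $J$ on which Assumption~\ref{as:X} holds. Let $\mathcal P_d$ be the space of polynomial vector fields of degree at most $d$. We consider three families of systems:
\begin{itemize}
\item[(a)] $G$ is a fixed constant matrix with $G_1\ne0$, and $f$ ranges over $\mathcal P_d$;
\item[(b)] $m\ge2$, and $f,G_1,\dots,G_m$ range over $\mathcal P_d$;
\item[(c)] $m=1$, and $f,G_1$ range over $\mathcal P_d$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is $\alpha_n>0$ with the following property. Let $d\ge2n$. For Lebesgue almost every pair of a system in family (a) or (b) and an offset $a\in J$, and for every $0<\alpha\le\alpha_n$,
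\begin{equation}\label{eq:gap}
\Vu_{k,k^{-\alpha}}-\Vl_k=O\big(k^{-\alpha/2}\log^2k\big)\qquad(k\to\infty).
\end{equation}
For the same data, as $\delta\to0$ and $T\to\infty$,
\begin{equation}\label{eq:rob}
\vol(X_0^\delta\setminus X_0)=O\big(\delta^{1/2}\log^2\tfrac1\delta\big),\qquad
\vol(X_0\setminus X_0[T])=O\big(T^{-1/(2n)}\log^2T\big).
\end{equation}
The implied constants depend on the data, on $L$ and on $\alpha$.
\end{theorem}

Together with~\eqref{eq:cert}, this gives a stopping rule: increase $k$ until $\int_\B(v-w)\,dx\le\varepsilon$.

\begin{corollary}
For almost all data as in Theorem~\ref{thm:main}, programs of order $k=O(\varepsilon^{-3/\alpha_n})$ have feasible points with $\int_\B(v-w)\,dx\le\varepsilon$. Both $X_0^{\mathcal O}$ and $X_0^{\rm cl}$ are then certified to differ from $X_0$ by volume at most $\varepsilon$. For fixed data, the size of the programs is polynomial in $1/\varepsilon$.
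\end{corollary}

The proof rests on a nondegeneracy condition, which involves an auxiliary vector field $h$ of one of two types:
\begin{itemize}
\item \emph{Type A:} $m\ge2$ and $h=[G_1,G_2]$.
\item \emph{Type B:} $[G_1,G_i]=0$ for all $i$, and $h=[G_1,[G_1,f]]$.
\end{itemize}
We use type A in family (b), and type B in families (a) and (c). A \emph{degenerate extremal} is a solution, on an interval of positive length, of
\begin{equation}\label{eq:ext}
\dot x=f(x)+G(x)u,\qquad \dot\lambda=-A^\top\lambda,\qquad A=Df(x)+\sum_iu_iDG_i(x),
\end{equation}
with $u$ bounded, measurable and $\R^m$-valued, along which
\[
\lambda\ne0,\qquad \lambda\cdot G_1(x)=\dots=\lambda\cdot G_m(x)=\lambda\cdot h(x)=0 .
\]
A system is \emph{regular} of the given type if it has no degenerate extremal. A regular system may still have trajectories with uncontrollable linearization.

\begin{theorem}\label{thm:local}
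Let $(f_0,G)$ be regular, of any degree, with auxiliary field $h_0$. Put $\bar h=0$ for type A and $\bar h=h_0$ for type B. Let $\mathcal F$ be a finite-dimensional vector space of polynomial fields containing $f_0$ and $\bar h$. Then $f_0$ has a neighbourhood $\mathcal N$ in $\mathcal F$ such that~\eqref{eq:gap} and~\eqref{eq:rob} hold for almost every $(f,a)\in\mathcal N\times J$.
\end{theorem}

\begin{theorem}\label{thm:generic}
If $n\ge2$ and $d\ge2n$, almost every system in each of the families (a), (b) and (c) is regular.
\end{theorem}

In family (c), $h_0$ may have degree larger than $d$. There we obtain only a local statement: for almost every $(f_0,G)$, the estimates hold for almost every offset and almost every drift in $\mathcal P_{3d}$ near $f_0$.

\section{Absorbing the disturbance}\label{sec:absorb}
We work in the setting of Theorem~\ref{thm:local}. The drift $f$ lies in a bounded open neighbourhood $\mathcal N\subset\mathcal F$ of $f_0$, and $L$ is valid for all such $f$. All constants are uniform in $f$ and in the trajectories considered.

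Let $x:[0,1]\to\B$ be a trajectory with input $u$. Write $F_t=f+Gu(t)$ and let $\Phi(t,s)$ be the transition matrix of $A(t)=DF_t(x(t))$. The input $u+\eta\omega$ produces the solution $x+\eta\xi_1+\eta^2\xi_2+O(\eta^3)$, where $\xi_1(0)=\xi_2(0)=0$ and
\begin{equation}\label{eq:var}
\dot\xi_1=A\xi_1+G\omega,\qquad
\dot\xi_2=A\xi_2+\tfrac12D^2F_t(\xi_1,\xi_1)+\sum_i\omega_iDG_i\,\xi_1 .
\end{equation}
The first step is to move in the direction $h$ at second order while leaving no first-order trace.

\begin{lemma}\label{lem:needle}
For every interval $[s,s+\ell]\subset[0,1]$, $\ell>0$, there is a variation $\omega$ vanishing outside it such that $|\omega|\le C\ell^{-3/2}$ and
\[
\xi_1(s+\ell)=0,\qquad \xi_2(s+\ell)=h(x(s))+O(\ell).
\]
For type A the same holds with $-h$ in place of $h$.
\end{lemma}
\begin{proof}
In both cases $\omega$ will depend linearly on $\gamma\in\R^{n+1}$. So does $\xi_1(s+\ell)\in\R^n$, which therefore vanishes for some $\gamma\ne0$. We take such a $\gamma$ and normalize it.

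\emph{Type A.} Let $\omega=\dot y$ on the interval, where
\[
y_1+\mathrm{i}y_2=\sum_{j=1}^{n+1}\gamma_j\big(e^{\pm2\pi \mathrm{i}j(t-s)/\ell}-1\big),\qquad \pi\sum_jj\gamma_j^2=1,
\]
and the other components of $y$ are zero. Then $\int y_1\dot y_2=-\int y_2\dot y_1=\pm1$, $\int y_i\dot y_i=0$ and $\int|\omega|=O(1)$. By~\eqref{eq:var}, $\xi_1=G(x(s))y+O(\ell)$ on the interval, and hence
\[
\xi_2(s+\ell)=\sum_{i,j}(DG_i\,G_j)(x(s))\int\dot y_iy_j+O(\ell)=\pm h(x(s))+O(\ell).
\]

\emph{Type B.} Let $\omega=(\dot y,0,\dots,0)$ on the interval, where
\[
y=\ell^{-1/2}\sum_{j=1}^{n+1}\gamma_j\sin\frac{\pi j(t-s)}{\ell},\qquad \frac12\int y^2=\frac14\sum_j\gamma_j^2=1 .
\]
Write the perturbed solution as $\exp(\eta y(t)G_1)(z(t))$, where $\exp(\cdot\,G_1)$ is the flow of $G_1$. Then $z$ follows the pullback of $F_t$ by this flow. As $G_1$ commutes with every $G_i$,
\[
\dot z=F_t(z)+\eta y\,[G_1,f](z)+\tfrac12\eta^2y^2h(z)+O(\eta^3).
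\]
Expand $z=x+\eta z_1+\eta^2z_2+O(\eta^3)$. Since $\int|y|=O(\ell^{1/2})$, we have $z_1=O(\ell^{1/2})$. The equation
\[
\dot z_2=Az_2+\tfrac12D^2F_t(z_1,z_1)+y\,D[G_1,f]\,z_1+\tfrac12y^2h
\]
then gives $z_2(s+\ell)=h(x(s))+O(\ell)$. Finally, $\xi_2(s+\ell)=z_2(s+\ell)$ because $y(s+\ell)=0$.
\end{proof}

For type B only the direction $+h$ is available. The missing direction is supplied by a change of the drift,
\[
f_\eta=f-\eta^2\bar h .
\]

\begin{lemma}\label{lem:steer}
After shrinking $\mathcal N$, there are $r,c>0$ such that the following holds for all small $\eta>0$. For every trajectory $x:[0,1]\to\B$ of $(f,G)$ there are inputs $u_e$, $e\in B(0,r)$, with values in $(1+C\eta)U$, such that the flows $\varphi^e_t$ of $f_\eta+Gu_e(t)$ satisfy, for all $\xi\in B(x(0),c\eta^2)$:
\begin{enumerate}
\item $|\varphi^e_t(\xi)-x(t)|\le C\eta$ for $t\in[0,1]$;
\item $e\mapsto\varphi_1^e(\xi)$ is a diffeomorphism onto a set containing $B(x(1),c\eta^2)$;
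\item $(\partial_\xi\varphi^e_t)^{-1}$ and the derivatives of $\varphi^e_t(\xi)$ of any given order in $(\xi,e)$ are uniformly bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R(t)=\Phi(1,t)\,\big(G(x(t)),\ h_0(x(t))\big)$ and $W=\int_0^1RR^\top dt$. We claim that $W^{-1}$ exists and is uniformly bounded if $\mathcal N$ is small.

Otherwise there are drifts $f_j\to f_0$ and solutions $(x_j,\lambda_j,u_j)$ of~\eqref{eq:ext} with $x_j(t)\in\B$, $u_j(t)\in U$, $|\lambda_j(1)|=1$ and
\[
\int_0^1\Big(|G(x_j)^\top\lambda_j|^2+|\lambda_j\cdot h_0(x_j)|^2\Big)dt\to0.
\]
Along a subsequence, $(x_j,\lambda_j)$ converges uniformly and $u_j$ converges weakly-$*$. Since~\eqref{eq:ext} is affine in $u$, the limit is a degenerate extremal of $(f_0,G)$. This contradiction proves the claim.

Define $(b_e(t),\kappa_e(t))=R(t)^\top W^{-1}e\in\R^m\times\R$. These functions are linear in $e$ and Lipschitz in $t$, uniformly for bounded $e$, and
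\begin{equation}\label{eq:gram}
\int_0^1\Phi(1,t)\,(Gb_e+\kappa_eh_0)\,dt=e .
\end{equation}
Fix $r$ such that $|\kappa_e|\le1/2$ for $|e|\le r$.

For an integer $N$, put $t_j=j/N$ and $\ell=1/(2N)$. Let $\omega_j^+$ be the variation of Lemma~\ref{lem:needle} on $[t_j,t_j+\ell]$. For type A, let $\omega_j^-$ be the variation with direction $-h$ on $[t_j+\ell,t_{j+1}]$. For type B, let $\omega_j^-=0$. Set
\[
u_e=u+\frac{\eta}{\sqrt N}\sum_{j=0}^{N-1}\Big(\sqrt{1+\kappa_e(t_j)}\;\omega_j^++\omega_j^-\Big)+\eta^2b_e .
\]

Expand $\varphi_t^e(x(0)+\eta^2z)$, $|z|\le1$, in powers of $\eta$. The first-order term vanishes at the end of each of the $2N$ intervals, so the variations do not interact in~\eqref{eq:var}. The second-order term starts from $z$ and has the additional source $Gb_e-\bar h$. At $t=1$ it is therefore $\Phi(1,0)z+\Lambda(e)$, where $\Lambda$ is affine. Lemma~\ref{lem:needle} and a comparison of Riemann sums with integrals give
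\[
\Lambda(e)=\int_0^1\Phi(1,t)\big(Gb_e+(1+\kappa_e)h_0-h_0\big)dt+O\big(N^{-1}+|f-f_0|\big).
\]
The term $-h_0$ comes from the $\omega_j^-$ for type A and from the drift for type B. The implied constant does not depend on $N$. By~\eqref{eq:gram} we can now fix $N$ and shrink $\mathcal N$ so that $|\Lambda(e)-e|\le r/8$ on $B(0,r)$. As $\Lambda$ is affine, also $\|D\Lambda-I\|\le1/8$.

With $N$ fixed, the differential equation is smooth in the state and in $(\eta,z,e)$, with uniform bounds. Gronwall's inequality, applied to it and to its variational equations, gives statements 1 and 3. It also shows that
\[
E(e):=\eta^{-2}\big(\varphi_1^e(x(0)+\eta^2z)-x(1)\big)=\Phi(1,0)z+\Lambda(e)+O(\eta)
\]
in the $C^1$ norm on $B(0,r)$. Choose $c\le\min(1,r/2)$ with $c\|\Phi(1,0)\|\le r/8$. For $|z|\le c$ and small $\eta$ we have $|E(e)-e|\le r/2$ and $\|DE-I\|\le1/2$. So $E$ is a diffeomorphism onto its image. For $|z'|\le r/2$, the map $e\mapsto z'+e-E(e)$ is a contraction of $B(0,r)$, and its fixed point satisfies $E(e)=z'$. This proves statement 2.
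\end{proof}

Since the steering is exact, it can be repeated without accumulating errors. Since it is a diffeomorphism, it can also transport densities. Write $\theta=(f,a)$, with $a$ in a compact subinterval of $J$, and define the \emph{shift}
\begin{equation}\label{eq:shift}
S_\delta(f,a)=\Big(\frac{f-\eta^2\bar h}{1+C_1\eta},\ a+C_1\eta\Big),\qquad \eta=C_0\sqrt\delta .
\end{equation}
We denote the shifted data by $f',g_X',g_T'$.

\begin{lemma}\label{lem:transport}
The constants $C_0,C_1$ can be chosen so that, for all small $\delta$,
\begin{equation}\label{eq:incl}
X_0^\delta(\theta)\subset X_0[2T_\delta](S_\delta\theta).
\end{equation}
Moreover, there are smooth $\hat\rho,\hat\sigma,\hat w,\nu$ with $C^3$ norms $O(\delta^{-3n-3})$ such that
\[
\dv(\hat\rho f'+G\hat\sigma)=\hat w-\nu,\qquad |\hat\sigma_i|\le\hat\rho,\qquad \mathbb{I}_{X_0^\delta(\theta)}\le\hat w\le1 .
\]
Their supports lie in $\{|x|<1/2,\ g_X'>\delta\}$, and that of $\nu$ also lies in $\{g_T'>\delta\}$.
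\end{lemma}
\begin{proof}
Let $x_0\in X_0^\delta(\theta)$. Lemma~\ref{lem:short} gives a $2\delta$-trajectory $y$ from $x_0$, of duration $\tau\le T_\delta$, that stays in $\B\cap\{g_X>-2\delta\}$ and ends in $\{g_T>-\delta\}$. By Assumption~\ref{as:X}, for small $\delta$ it stays in a fixed compact subset of $\{|x|<1/2\}$.

For an integer $0\le j<\lfloor\tau\rfloor$, the trajectory starting from $y(j)$ with the input of $y$ stays within $2e^L\delta$ of $y$ for unit time. Apply Lemma~\ref{lem:steer} to it, with $C_0$ so large that $c\eta^2\ge(2e^L+1)\delta$. Then every point of $B(y(j),\delta)$ can be steered to every point of $B(y(j+1),\delta)$. On the remaining interval $[\lfloor\tau\rfloor,\tau]$, use the input of $y$.

All the resulting curves have drift $f_\eta$ and stay within $C\eta$ of $y$. For $C_1$ large, their inputs lie in $(1+C_1\eta)U$, they stay in $\{|x|<1/2,\ g_X'>\delta\}$, and they end in $\{g_T'>\delta\}$. Slowing time by the factor $1+C_1\eta\le2$ turns them into trajectories of $(f',G)$. This proves~\eqref{eq:incl}.

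Next, take a smooth partition of unity on $\R^n$ by lattice translates of one nonnegative bump function, scaled so that the supports have diameter $\delta$. Let $\hat w$ be the sum of the $O(\delta^{-n})$ bumps whose support meets $X_0^\delta(\theta)$. Fix such a bump $\phi_0$, a point $x_0\in X_0^\delta(\theta)$ in its support, and $y$ as above. The translates $\phi_j=\phi_0(\cdot-y(j)+x_0)$ are supported in $B(y(j),\delta)$. They have a common mass $M_0$, proportional to $\delta^n$. With the flows of the $j$th unit interval, define
\[
\mu(\xi,e)=M_0^{-1}\,\phi_j(\xi)\,\phi_{j+1}\big(\varphi_1^e(\xi)\big)\,\big|\det\partial_e\varphi_1^e(\xi)\big| .
\]
By statement 2 of Lemma~\ref{lem:steer} and a change of variables, the image of $\mu\,d\xi\,de$ under $(\xi,e)\mapsto(\xi,\varphi_1^e(\xi))$ has density $M_0^{-1}\phi_j\otimes\phi_{j+1}$. Its marginals are $\phi_j$ and $\phi_{j+1}$.

Let $\rho_t^e$ be the density of the image of $\mu(\xi,e)\,d\xi$ under $\varphi_t^e$, and put
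\[
\rho^{(j)}=\iint\rho_t^e\,dt\,de,\qquad \sigma^{(j)}=\iint u_e(t)\,\rho_t^e\,dt\,de .
\]
Integrating the Liouville equation $\partial_t\rho_t^e+\dv(\rho_t^e(f_\eta+Gu_e))=0$ over $t$ and $e$ gives
\[
\dv\big(\rho^{(j)}f_\eta+G\sigma^{(j)}\big)=\phi_j-\phi_{j+1},\qquad |\sigma_i^{(j)}|\le(1+C_1\eta)\rho^{(j)} .
\]
The determinant in $\mu$ has constant sign, so statement 3 bounds the $C^3$ norms by $O(\delta^{-n-3})$. On the last interval, transport $\phi_{\lfloor\tau\rfloor}$ with the input of $y$. The same relations hold there, with $\phi_{j+1}$ replaced by a density supported in $\{g_T'>\delta\}$.

Sum over the intervals and the bumps, $O(\delta^{-2n})$ terms in all. The right-hand sides telescope to $\hat w-\nu$, where $\nu$ is the sum of the final densities. Take $\hat\rho=(1+C_1\eta)\sum\rho^{(j)}$ and $\hat\sigma=\sum\sigma^{(j)}$.
\end{proof}

\section{Finite-dimensional relaxations}\label{sec:sos}
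We now pass from smooth functions to sums of squares. Let $\|\cdot\|$ be the supremum norm on $[-1,1]^n$. We use two known results, whose constants and exponents depend only on $n$.
\begin{itemize}
\item \emph{Jackson's theorem}~\cite{bbl}. On the cube, a function with Lipschitz constant $M$ is within $CM/D$ of a polynomial of degree at most $D$. If its $C^3(\R^n)$ norm is at most $M$, the same holds in the $C^1$ norm.
\item \emph{The effective Positivstellensatz}~\cite[Theorem~1.7]{bm}, for the ball. If $n\ge2$ and a nonconstant polynomial $P$ satisfies $P\ge\epsilon>0$ on $\B$, then $P\in Q_k$ for all $k\ge C(\|P\|\deg P/\epsilon)^{q_1}$.
\end{itemize}
The next lemma is the perturbation argument used in~\cite{bm}, in a form that is uniform in the constraints.

\begin{lemma}\label{lem:sos}
There is $q_0=q_0(n)$ with the following property. Let $M\ge2$ bound the degrees and norms of $P,g_1,g_2$. If $P\ge1/M$ on $\B\cap\{g_1,g_2\ge-1/M\}$, then $P\in Q_k(g_1,g_2)$ for $k\ge M^{q_0}$.
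\end{lemma}
\begin{proof}
Consider the piecewise linear function equal to $1$ on $[-M,-1/M]$ and to $0$ on $[0,M]$. It is within $1/(8M^2)$ of a polynomial $\psi$ of degree $O(M^4)$. Put
\[
P_1=P-8M^2\sum_i\psi(g_i)^2g_i .
\]
At a given point, the $i$th correction lowers $P$ by at most $1/(8M)$ if $g_i\ge0$. It does not lower $P$ if $g_i\le0$, and it raises $P$ by at least $2M$ if $g_i\le-1/M$. Hence $P_1\ge1/(2M)$ on $\B$. Its degree and norm are $O(M^5)$, so the Positivstellensatz applies.
\end{proof}

\begin{lemma}\label{lem:values}
There is $q=q(n)$ such that, for all small $\delta$ and all $k\ge\delta^{-q}$,
\begin{align}
\Vu_{k,\delta}&\le\vol X_0^{K\delta}+C\delta,\qquad K=3+L+\sqrt n,\label{eq:up}\\
\Vl_k(S_\delta\theta)&\ge\vol X_0^\delta(\theta)-C\delta.\label{eq:low}
\end{align}
The first inequality holds for arbitrary data. The second holds uniformly for $\theta$ as in Lemma~\ref{lem:transport}.
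\end{lemma}
\begin{proof}
For~\eqref{eq:up} we shake and mollify, as in~\cite{krylov}. Let $Y=X_0^{K\delta}$, and let $v_0$ be the convolution of $\mathbb{I}_Y$ with a standard mollifier supported in $B(0,\delta)$. Then $\int v_0=\vol Y$, and $v_0=1$ on $\B\cap\{g_X,g_T\ge-\delta\}$.

Take $x\in\B$ with $g_X(x)\ge-2\delta$ and a constant $\tilde u\in[-1,1]^{m+n}$. Let $x(t)$ solve $\dot x=f+\tilde G\tilde u$ from $x$. For $|z|\le\delta$ and small $t$, the curve $x(t)-z$ is a $K\delta$-trajectory in $\{|x|<1/2,\ g_X>-K\delta\}$. So $x(t)-z\in Y$ implies $x-z\in Y$, and thus $v_0(x(t))\le v_0(x)$. Differentiating and maximizing over $\tilde u$ gives
\[
\nabla v_0\cdot f+\sum_i|\nabla v_0\cdot\tilde G_i|\le0\quad\text{on }\B\cap\{g_X\ge-2\delta\}.
\]
Our candidates for~\eqref{sdp:out} are
\[
v=(1+2\delta)v_0+\delta,\qquad p_i=|\nabla v\cdot\tilde G_i|+\frac{\beta\delta}{2(m+n)} .
\]
For~\eqref{sdp:in} with the data $S_\delta\theta$, we take from Lemma~\ref{lem:transport}
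\[
\rho=\hat\rho/g_X'+\delta^2,\qquad\sigma=\hat\sigma/g_X',\qquad w=\hat w-\delta,
\]
the quotients being extended by zero. The added constant in $\rho$ changes the divergence by $O(\delta^2)$. We may assume $1/k\le\delta^2/2$.

The candidates have the required objective values. Recall that $\beta$ is of order $\delta^{n+1}$. For small $\delta$, each expression that must belong to a set $Q_k(g_1,g_2)$ is therefore at least $\delta^{n+3}$ on $\B\cap\{g_1,g_2\ge-\delta\}$. The $C^3$ norms of $v,\rho,\sigma,w$ and the Lipschitz constants of the $p_i$ are at most $\delta^{-3n-8}$.

Replace these functions by Jackson approximations of degree $\lceil\delta^{-4n-12}\rceil$. This changes the constraints and the objectives by $O(\delta^{n+4})$. Lemma~\ref{lem:sos} with $M=\delta^{-4n-13}$ shows that the polynomials are feasible. We can take $q=(4n+13)\max(q_0,1)$.
\end{proof}

It remains to average over the data.

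\medskip
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $D$ be a closed ball in $\mathcal N\times J$. For $\theta\in D$ and small $\delta$, inclusion~\eqref{eq:incl} gives
\begin{equation}\label{eq:chain}
X_0^\delta(S_\delta^{-1}\theta)\subset X_0[2T_\delta](\theta)\subset X_0(\theta)\subset X_0^\delta(\theta).
\end{equation}
Hence
\[
\Delta_\delta(\theta):=\vol X_0^\delta(\theta)-\vol X_0^\delta(S_\delta^{-1}\theta)\ge0 .
\]
By~\eqref{eq:shift}, $S_\delta^{-1}$ is an affine map of $\mathcal F\times\R$ with Jacobian $1+O(\sqrt\delta)$, and it moves the points of $D$ by $O(\sqrt\delta)$. The volumes are bounded by $\vol\B$, so a change of variables gives
\[
\int_D\Delta_\delta\,d\theta=O(\sqrt\delta).
\]
Thus $\sum_{j\ge j_0}j^{-2}2^{j/2}\Delta_{2^{-j}}$ is integrable on $D$. For almost every $\theta\in D$ it is finite, so that
\[
\Delta_{2^{-j}}(\theta)=O(j^22^{-j/2}).
\]
Now~\eqref{eq:rob} follows from~\eqref{eq:chain} by monotonicity in $\delta$ and $T$.

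Put $\alpha_n=1/q$ and $\delta=k^{-\alpha}$, and choose $j$ with $2^{-j-1}<K\delta\le2^{-j}$. Then $k\ge\delta^{-q}\ge2^{jq}$. Apply~\eqref{eq:up} at $\theta$, and apply~\eqref{eq:low} at $S_{2^{-j}}^{-1}\theta$ with $2^{-j}$ in place of $\delta$. This yields
\[
\Vu_{k,\delta}(\theta)-\Vl_k(\theta)\le\Delta_{2^{-j}}(\theta)+O(2^{-j}),
\]
which proves~\eqref{eq:gap}. Countably many balls $D$ cover $\mathcal N\times J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal F=\mathcal P_d$. It contains $\bar h$, which equals $D^2f_0(G_1,G_1)$ in family (a) and zero in family (b). For fixed $G$, countably many neighbourhoods from Theorem~\ref{thm:local} cover all the regular drifts. Theorem~\ref{thm:generic} then settles family (a).

In family (b) it gives the result for almost every $G$ and almost every $(f,a)$. To apply Fubini's theorem, note that the conclusion is a Borel condition on the data. Indeed, by~\eqref{eq:up} it is equivalent to~\eqref{eq:rob} together with $\vol X_0-\Vl_k=O(k^{-\alpha_n/2}\log^2k)$, and $\Vl_k$ is semialgebraic in the data.
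\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Trapping regions}
Suppose that a nonempty open set with closure in $X\setminus X_T$ is invariant under all inputs. A strictly trapping neighbourhood of a second stable equilibrium is an example, and it persists under perturbation.

The outer approximations of~\cite{khj} are the sets $\{v>0\}$, where $v$ is a nonzero polynomial with $\frac{d}{dt}v\le\beta v$ along trajectories in $X$. On the trapping region, $v(x(0))\ge e^{-\beta t}v(x(t))\to0$. So $v>0$ almost everywhere on it, for every order and every $\beta>0$, although the region is disjoint from $X_0$. By Theorem~\ref{thm:main}, program~\eqref{sdp:out} removes such regions in the limit, for almost all data in families (a) and (b).

\subsection{An exceptional system}
Let
\[
\dot x_1=u,\qquad\dot x_2=x_1^2,\qquad g_X=\tfrac19-|x|^2,\qquad g_T=\tfrac1{100}-|x|^2 .
\]
Here $G_1=(1,0)$ and $h=(0,2)$, so the system is regular of type B. Since $x_2$ cannot decrease, $X_0\subset\{x_2<1/10\}$.

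From a fixed neighbourhood of $(0,1/5)$, however, a $\delta$-trajectory can move to the axis $x_1=0$ and slide down to the target, in time at most $1+1/\delta\le T_\delta$. This neighbourhood lies in every $X_0^\delta$ and, by the proof of Lemma~\ref{lem:outer}, in every $X_0^{\mathcal O}$. So the gap does not close.

The same happens for every positive input bound and every small offset. Thus Theorem~\ref{thm:main} does not extend to all data, and the requirement $\bar h\in\mathcal F$ in Theorem~\ref{thm:local} cannot be dropped.

\subsection{Systems of low degree}
Regularity can often be checked by hand. In both numerical examples of~\cite{khj}, $G$ is a multiple of the last coordinate vector. If $\lambda_n\equiv0$, the adjoint equations give successively $\lambda_{n-1}\equiv0,\dots,\lambda_1\equiv0$. Both systems are therefore regular, and Theorem~\ref{thm:local} applies to them, after rescaling, with $\mathcal F=\mathcal P_3$.

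\section{Conclusion}
For almost all data in families (a) and (b) with $d\ge2n$, convex optimization determines the infinite-time ROA and a nearly maximal controller, with a certified volume error that decays polynomially in the relaxation order. The programs need no knowledge of a horizon or of a robustness margin.

The result has limitations. The exponent $\alpha_n$ given by the proof is very small, and the constants depend on the system. The inner set is described through its controller and a volume certificate, not by a polynomial inequality. For degrees below $2n$, and for family (c), only the local Theorem~\ref{thm:local} is proved.

\section*{Appendix}
This appendix proves Theorem~\ref{thm:generic}.

\paragraph{Reduction to smooth inputs.}
We first show that a polynomial system with a degenerate extremal has one with a smooth input. We use standard facts from~\cite[Chapters~2, 3 and~9]{bcr}. Write~\eqref{eq:ext} as $\dot\gamma=H_0(\gamma)+\sum_iu_iH_i(\gamma)$, where $\gamma=(x,\lambda)$ and the $H_i$ are polynomial.

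By the descending chain condition, we may shrink the time interval so that all subarcs of $\gamma$ have the same Zariski closure $Y\subset\R^{2n}$. The functions $\lambda\cdot G_i$ and $\lambda\cdot h$ vanish on $Y$. Let $Y^\circ$ be the manifold of points of $Y$ that are nonsingular in dimension $\dim Y$ and have $\lambda\ne0$. The singular points form a proper algebraic subset of $Y$, so some subarc lies in $Y^\circ$.

Let $\Sigma\subset Y^\circ$ be the set where $H_0+\sum_iu_iH_i$ is tangent to $Y^\circ$ for some $u\in\R^m$. It is semialgebraic and contains $\gamma(t)$ for almost every time on the subarc. So it is Zariski dense in $Y$, and $\dim\Sigma=\dim Y$. A semialgebraic choice of $u$ on $\Sigma$ is then smooth on a nonempty open subset of $Y^\circ$. An integral curve of the resulting tangent field is a smooth degenerate extremal.

\paragraph{Counting.}
We use the following principle. Suppose that a property of a system implies the existence of parameters, in a manifold of dimension $s$, that satisfy more than $s$ smooth equations with independent differentials. Then the systems with this property form a null set. Indeed, they lie in the projection of countably many manifolds whose dimension is smaller than that of the family.

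In family (a) we may delete dependent columns of $G$, keeping $G_1$, because the input in~\eqref{eq:ext} is unconstrained. If $G$ has rank $n$ there is nothing to prove. So we assume that it has rank $m<n$.

Call a time \emph{transversal} if $\dot x\notin\operatorname{range}G$ in family (a), if $\dot x$ is linearly independent of $G_1(x)$ or of $G_2(x)$ in family (b), and if it is linearly independent of $G_1(x)$ in family (c). After restriction to a subinterval, a smooth degenerate extremal falls into one of three cases.

\paragraph{Case 1: some time, say $t=0$, is transversal.}
In family (b) we assume by symmetry that this concerns $G_1$. Normalize $\lambda_0=\lambda(0)$ to unit length. Put $N=2n-2$, $\psi_0=\lambda\cdot h(x)$ and $\psi_i=\lambda\cdot G_i(x)$.

The Taylor coefficients of $\psi_0,\dots,\psi_m$ up to order $N$ vanish. These are $(m+1)(N+1)=2n-1+mN+m$ equations. They involve $2n-1+mN$ parameters, namely $x(0)$, $\lambda_0$ and the $(N-1)$-jet of $u$. They depend on the system only through its $2n$-jet at $x(0)$. Since $d\ge2n$, we may check their independence with arbitrary smooth variations of the system.

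Choose smooth functions $\vartheta,\zeta$ near $x(0)$ with $\vartheta(x(t))=t$, $\zeta(x(t))=0$ and $(\nabla\zeta\cdot G_1)(x(0))=1$. Let $0\le l\le N$. In families (a) and (c), vary $f$ by $\frac12\vartheta^l\zeta^2\lambda_0$. In family (b), vary $G_2$ by $\vartheta^l\zeta\lambda_0$ and $f$ by $-u_2(\vartheta)\vartheta^l\zeta\lambda_0$. In each case the variation of $f+Gu(t)$ vanishes at $x(t)$ together with its Jacobian. So $x$, $\lambda$ and $\psi_1,\dots,\psi_m$ are unchanged, while $\psi_0$ varies by $t^l+O(t^{l+1})$.

It now suffices to find, for each $i\ge1$ and $0\le l\le N$, a variation that changes $\psi_i$ by $t^l+O(t^{l+1})$ and every other $\psi_j$, $j\ge1$, by $O(t^{l+1})$. The differential is then triangular and onto.

In families (b) and (c), vary $G_i$ by $\vartheta^l\lambda_0$ and $f$ by $-u_i(\vartheta)\vartheta^l\lambda_0$. This leaves $x$ unchanged, changes $A$ by $O(t^l)$, and so changes $\lambda$ by $O(t^{l+1})$. It therefore has the required effect.

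In family (a), for $l=0$ vary $\lambda_0$ within $\operatorname{range}G$. For $l\ge1$, transversality provides a function $\zeta_i$ that vanishes on the curve and for which $G^\top\nabla\zeta_i(x(0))$ is the $i$th unit vector. Vary $f$ by $-l\vartheta^{l-1}\zeta_i\lambda_0$. Then $x$ is unchanged and $\lambda$ varies by $t^l\nabla\zeta_i(x(0))+O(t^{l+1})$, as required.

\paragraph{Case 2: $\dot x\ne0$ and no time is transversal.}
In families (b) and (c), two of the freely varying fields are tangent to the curve. They are $G_1,G_2$ in (b) and $f,G_1$ in (c). Write the curve as a graph over one coordinate. Its 3-jet, including the base point, has $1+4(n-1)$ parameters. Tangency of both fields up to order two imposes $6(n-1)$ independent linear equations on them. This number is larger, as $n\ge2$.

In family (a), use linear coordinates $(y,z)\in\R^m\times\R^{n-m}$ with $\operatorname{range}G=\{z=0\}$. Let $F$ be the $z$-component of $f$. Then $\lambda=(0,\pi)$ and $z$ is constant. By~\eqref{eq:ext}, $F=0$ and $\pi^\top\partial_yF=0$ along the curve. Write the curve as a graph over one coordinate of $y$, and denote the other $m-1$ coordinates by $\tilde y$.

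The base coordinate, the value of $z$ and the $n$-jets of $\tilde y$ and $\pi/|\pi|$ make up $1+(n-m)+(n-2)(n+1)$ parameters. The vanishing of the $n$-jets of $F$ and of $(\pi/|\pi|)^\top\partial_{\tilde y}F$ along the curve gives $(n-1)(n+1)$ equations, which is $m$ more. They are independent, because $F$ and $\partial_{\tilde y}F$ can be prescribed freely along the graph and only the $(n+1)$-jet of $f$ is involved.

\paragraph{Case 3: $x$ is constant.}
Then $f(x)+G(x)u=0$. Two freely varying fields have a common zero only for a null set of systems, since $2n>n$. So we may assume that $G_1(x)\ne0$, after exchanging $G_1$ and $G_2$ in family (b) if necessary.

For a given value of $u$, the vector $h(x)$ can then be varied arbitrarily without changing $f(x)$, $G(x)$ or $A$. In families (a) and (c), vary $D^2f(x)$. In family (b), vary $DG_2(x)$ and compensate in $Df(x)$.

Suppose that $G(x)$ has rank $m$. Then $u$ and $A$ are constant. The span $P$ of the vectors $\lambda(t)$ is $A^\top$-invariant, of some dimension $j\ge1$. The triple $(x,u,P)$ has $n+m+j(n-j)$ parameters. The conditions
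\[
P\perp\operatorname{range}G(x),\qquad f(x)+G(x)u=0,\qquad A^\top P\subset P,\qquad P\perp h(x)
\]
give $jm+n+j(n-j)+j$ equations, which is more. Varying in turn $P$, $f(x)$, $Df(x)$ and $h(x)$ shows that they are independent.

Suppose finally that $G(x)$ has rank $s<m$, which occurs only in family (b). The triple $(x,\lambda_0,u(0))$, with $|\lambda_0|=1$, has $2n-1+m$ parameters. The matrices of rank $s$ whose range is orthogonal to $\lambda_0$ form a manifold of codimension
\[
m+(n-1-s)(m-s)\ge m+n-1-s .
\]
In addition, $f(x)+G(x)u(0)=0$ gives $n$ equations. The derivative of $\lambda^\top G(x)=0$ gives $\lambda_0^\top A(0)G(x)=0$, which is $s$ equations on $Df(x)$. The condition $\lambda_0\cdot h(x)=0$ gives one more. These equations are independent as before, and there are at least $2n+m$ of them.

Each case therefore occurs only for a null set of systems. \hfill$\Box$

\begin{thebibliography}{99}\small
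\bibitem{as} A.~Agrachev, Yu.~Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{ab} E.~Asarin, A.~Bouajjani. Perturbed Turing machines and hybrid systems. \emph{Proc. LICS}, 2001.
\bibitem{bbl} T.~Bagby, L.~Bos, N.~Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.} 18, 2002.
\bibitem{bm} L.~Baldi, B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023. arXiv:2111.11258.
\bibitem{bcr} J.~Bochnak, M.~Coste, M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bk} B.~Bonnard, I.~Kupka. Generic properties of singular trajectories. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 14, 1997.
\bibitem{bgh} O.~Bournez, D.~S.~Gra\c{c}a, E.~Hainry. Robust computations with dynamical systems. \emph{Proc. MFCS}, 2010.
\bibitem{cmp} R.~Cardona, E.~Miranda, D.~Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. \emph{Int. Math. Res. Not.}, 2022.
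\bibitem{cjt} Y.~Chitour, F.~Jean, E.~Tr\'elat. Singular trajectories of control-affine systems. \emph{SIAM J. Control Optim.} 47, 2008.
\bibitem{ck} F.~Colonius, W.~Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{hk} D.~Henrion, M.~Korda. Convex computation of the region of attraction of polynomial control systems. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{khj} M.~Korda, D.~Henrion, C.~N.~Jones. Controller design and region of attraction estimation for nonlinear dynamical systems. arXiv:1310.2213, 2013.
\bibitem{mci} M.~Korda, D.~Henrion, C.~N.~Jones. Convex computation of the maximum controlled invariant set for polynomial control systems. \emph{SIAM J. Control Optim.} 52, 2014.
\bibitem{dens} M.~Korda, D.~Henrion, C.~N.~Jones. Controller design and value function approximation for nonlinear dynamical systems. \emph{Automatica} 67, 2016.
\bibitem{rates} M.~Korda, D.~Henrion, C.~N.~Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. \emph{Systems Control Lett.} 100, 2017.
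\bibitem{krylov} N.~V.~Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117, 2000.
\bibitem{mvtt} A.~Majumdar, R.~Vasudevan, M.~M.~Tobenkin, R.~Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. arXiv:1305.7484, 2013.
\bibitem{ppr} S.~Prajna, P.~A.~Parrilo, A.~Rantzer. Nonlinear control synthesis by convex optimization. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{rantzer} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.} 42, 2001.
\bibitem{stl} C.~Schlosser, M.~Tacchi, A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\end{thebibliography}

\end{document}
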